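# Exact likelihood ratio tests on Riemannian symmetric spaces: A characterization of Hermitian geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Euclidean Gaussian distribution, Wilks' chi-square law holds at every sample size. We ask which Riemannian radial distributions share this property. On symmetric spaces, and on homogeneous Einstein manifolds, there is exactly one curved family: the density proportional to $e^{-\beta\sinh^2 d}$ on complex hyperbolic space. Samples of size one and two already force this conclusion.

We then treat all regular location families that are invariant under the geodesic symmetries. A symmetric space carries such a family, with a likelihood ratio statistic independent of the sample configuration, if and only if it is a product of a Euclidean space and Hermitian symmetric spaces of noncompact type. The family is unique up to scaling the factors and choosing a Euclidean covariance. It admits exact $F$ tests and an exact analysis of variance when the temperature is unknown.

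## 1 Introduction

Directions, shapes and structured covariance matrices are commonly modeled as points of Riemannian symmetric spaces (Mardia and Jupp, 2000; Said et al., 2018). Chen (2024) introduced a general noise model for such data. On an $m$-dimensional homogeneous space $M$ with distance $d$, a *Riemannian radial distribution* has density
$$f(x;\alpha,\beta)=Z(\beta)^{-1}e^{-\beta\phi(d(x,\alpha))},$$
with location $\alpha$, temperature parameter $\beta$ and increasing profile $\phi$. Chen proved that the maximum likelihood estimator (MLE) converges at rate root-$n$, up to logarithms.

The Euclidean Gaussian model offers more than a rate. Its likelihood ratio statistic has the limiting $\chi^2_m$ law of Wilks (1938) at every sample size, and this underlies Student's test and the analysis of variance. We ask which geometries and which profiles retain this exactness. Although the question involves only distances and volumes, the answer requires a complex structure.

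- First, let $M$ be symmetric, or homogeneous and Einstein. A radial family satisfies Wilks' law for $n=1,2$ at all temperatures if and only if it is Gaussian on $\mathbb R^m$, or $M$ is complex hyperbolic and $\phi=\sinh^2$, up to scale (Theorem 4.2). No smoothness of $\phi$ is assumed.
- Second, we drop radiality and classify the invariant location families on symmetric spaces whose likelihood ratio statistic is independent of the sample configuration (Theorem 5.1). Every Hermitian symmetric space of noncompact type carries one, and no other curved factor can occur. Here the chi-square law is a conclusion, not a hypothesis.
- Finally, all these families have exact $F$ tests for one or several locations (Corollary 6.1).

The closest earlier work is that of Jensen (1981), who found exact chi-square decompositions for the hyperboloid distribution on the hyperbolic plane. This is the case $m=2$ of our family. Massam (1994) obtained exact decompositions for models on symmetric cones. For one-dimensional exponential families, exactness of the renormalized saddlepoint approximation singles out the normal, gamma and inverse Gaussian laws (Daniels, 1980; Blæsild and Jensen, 1985; see also Harremoës, 2018).

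The existence half of our results is an instance of exact stationary phase (Duistermaat and Heckman, 1982). The densities are Gibbs ensembles on coadjoint orbits, whose partition functions are known (Neeb, 2026), and our proof uses the coordinates of Roos and of Di Scala and Loi (2008). The main contribution is the two converses, which we have not found in the literature.

### 1.1 Organization

Section 2 reviews symmetric spaces and location families. Section 3 constructs the exact families. Sections 4 and 5 contain the two classifications, Section 6 treats an unknown temperature, and Section 7 concludes. Technical lemmas are proved in the Appendix.

## 2 Preliminary

Manifolds are connected, and integrals over them are taken against the Riemannian volume. For $\kappa\in\mathbb R$ we write
$$\phi_\kappa(r)=\frac{\sinh^2(\sqrt\kappa\,r)}{2\kappa},\qquad \phi_0(r)=\frac{r^2}{2}.$$

### 2.1 Riemannian symmetric spaces

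Our general reference is Helgason (2001). Let $M$ be symmetric and let $G$ be the group generated by its geodesic symmetries. Any two points are exchanged by an element of $G$. Fix $o\in M$ and identify $\mathfrak p=T_oM$ with the Killing fields that generate transvections at $o$. Let $K$ be the connected group with Lie algebra $\mathfrak k=[\mathfrak p,\mathfrak p]$, and let $\mathfrak a\subset\mathfrak p$ be maximal abelian. Then $M=K\operatorname{Exp}\mathfrak a$ and
$$\mathfrak p=\mathfrak a\oplus\bigoplus_{\lambda>0}\mathfrak p_\lambda,\qquad m_\lambda=\dim\mathfrak p_\lambda .$$
The Jacobi operator of $H\in\mathfrak a$ is $-\lambda(H)^2$ on $\mathfrak p_\lambda$. Thus the roots $\lambda$ are real for factors of noncompact type and imaginary for factors of compact type.

Let $u$ be a smooth $K$-invariant function and put $\psi=u\circ\operatorname{Exp}|_{\mathfrak a}$. Then $\psi$ is Weyl invariant, and $\nabla u$ is tangent to the flat $\operatorname{Exp}\mathfrak a$. After parallel transport to $o$, the Hessian of $u$ at a regular point $\operatorname{Exp}H$ is block diagonal, with blocks
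$$D^2\psi(H)\ \text{ on }\mathfrak a,\qquad \coth\lambda(H)\,\partial_\lambda\psi(H)\ \text{ on }\mathfrak p_\lambda. \tag{2.1}$$
Here $\partial_\lambda$ is the derivative along the vector dual to $\lambda$.

Suppose that $\psi=\sum_i\phi_{\kappa_i}(t_i)$ in orthonormal coordinates, and put $s_i=\sqrt{\kappa_i}\,t_i$. Direct calculation gives
$$\partial_i^2\psi=1+2\sinh^2s_i,\qquad
\coth\lambda\,\partial_\lambda\psi=\begin{cases}1+\sinh^2s_i,&\lambda=s_i,\\ 1+2\sinh^2s_i,&\lambda=2s_i,\\ 1+\sinh^2s_i+\sinh^2s_j,&\lambda=s_i\pm s_j.\end{cases} \tag{2.2}$$

If $M$ is simply connected and nonpositively curved, then
$$\int_Mu=C\int_{\mathfrak a}\psi(H)\prod_{\lambda>0}|\sinh\lambda(H)|^{m_\lambda}\,dH. \tag{2.3}$$

### 2.2 Hermitian symmetric spaces

An irreducible symmetric space of noncompact type is Hermitian if and only if, for some basis $s_1,\dots,s_l$ of $\mathfrak a^*$, its roots are $\pm s_i\pm s_j$, $\pm2s_i$ and possibly $\pm s_i$, with $m_{2s_i}=1$ (Moore, 1964; Helgason, 2001, Chapter X, Table VI). We define its *canonical contrast* to be the $G$-invariant function on $M\times M$ with
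$$\ell(o,\operatorname{Exp}H)=\sum_i\sinh^2s_i(H).$$

Let $E_i$ be the basis dual to $s_i$. By Theorem 1.1 of Di Scala and Loi (2008), the formula
$$\Psi\Big(k\operatorname{Exp}\sum_is_iE_i\Big)=\operatorname{Ad}(k)\sum_i\sinh(s_i)E_i,\qquad k\in K, \tag{2.4}$$
defines a diffeomorphism $\Psi:M\to\mathfrak p$ that carries the volume to a multiple of Lebesgue measure. They attribute the volume statement to Roos.

### 2.3 Location families

A contrast $\ell:M\times M\to[0,\infty)$ defines the densities $Z(\beta)^{-1}e^{-\beta\ell(x,\alpha)}$. Radial families correspond to $\ell=\phi(d)$. We write $\ell_y=\ell(y,\cdot)$. For an independent sample $x=(x_1,\dots,x_n)$, put
$$S_x=\sum_i\ell_{x_i},\qquad R=\min_M S_x,\qquad D_x=S_x-R,\qquad D=D_x(\alpha).$$
The likelihood ratio statistic at the true location $\alpha$ is $2\beta D$.

**Condition 2.1.** $M$ is a symmetric space, and the following hold.

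1. $\ell$ is continuous and $G$-invariant, and vanishes exactly on the diagonal.
2. $\ell$ is smooth near the diagonal, and the Hessian of $\ell_o$ at $o$ is positive definite.
3. $\ell_o$ is proper, and $Z(\beta)<\infty$ for some $\beta>0$.

Invariance gives $\ell(x,y)=\ell(y,x)$. The *configuration* of a sample is its $G$-orbit, so conditioning on it means conditioning on all $G$-invariant statistics. The next lemma is the classical formula of Fisher (1934) in this setting.

**Lemma 2.2.** *Under Condition 2.1, the law of $D$ given the configuration is the law of $D_x(a)$, where $a$ has density $\pi_x\propto e^{-\beta S_x}$.*

*Proof.* Let $h\ge0$ be an invariant statistic and let $\chi\ge0$ be Borel. The kernel
$$T(\alpha,a)=Z(\beta)^{-n}\int_{M^n}h(x)\chi(D_x(\alpha))\,e^{-\beta S_x(\alpha)}\pi_x(a)\,dx$$
is $G$-invariant, hence symmetric. The factor $e^{-\beta S_x(\alpha)}\pi_x(a)$ is also symmetric in $(\alpha,a)$. Therefore
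$$\mathbb E[h\chi(D)]=\int T(\alpha,a)\,da=\int T(a,\alpha)\,da=\mathbb E\Big[h\int\chi(D_x)\pi_x\Big].\qquad\square$$

## 3 Exact families on Hermitian symmetric spaces

We call $(M,\ell)$ a *Hermitian model* if $M=\mathbb R^p\times M_1\times\dots\times M_q$ with $p,q\ge0$, each $M_j$ is irreducible Hermitian of noncompact type, and
$$\ell(x,y)=Q(x^0-y^0)+\sum_jc_j\,\ell^{(j)}(x^j,y^j).$$
Here $Q$ is a positive definite quadratic form, $c_j>0$, and $\ell^{(j)}$ is the canonical contrast of $M_j$.

**Theorem 3.1.** *A Hermitian model satisfies Condition 2.1, with $Z(\beta)\propto\beta^{-m/2}$. For every sample there is a diffeomorphism $M\to\mathbb R^m$ that carries the volume to a multiple of Lebesgue measure and $D_x$ to a positive definite quadratic form. Hence the MLE is unique, and $2\beta D\sim\chi^2_m$ given the configuration, for all $n\ge1$ and $\beta>0$.*

*Proof.* The function $D_x$ is additive over the factors, and the Euclidean case is clear. So let $M$ be irreducible and $\ell$ canonical. Let $z$ be the central element of $\mathfrak k$ for which $\operatorname{ad}z$ is the complex structure of $\mathfrak p$. Put $\zeta(go)=\operatorname{Ad}(g)z$.

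By the polydisc theorem (Helgason, 2001, Chapter VIII, §7), the $E_i$ lie in pairwise commuting subalgebras $\mathfrak g_i\cong\mathfrak{sl}_2(\mathbb R)$. Moreover $z=z_0+\sum_iz_i$, where $z_0$ commutes with every $\mathfrak g_i$, $z_i\in\mathfrak g_i\cap\mathfrak k$, and $(\operatorname{ad}E_i)^2z_i=4z_i$. The $\mathfrak k$-component of $\zeta(\operatorname{Exp}\sum s_iE_i)$ is therefore $z+2\sum\sinh^2(s_i)z_i$. By $K$-equivariance,
$$\zeta(a)_{\mathfrak k}=z+\tfrac12(\operatorname{ad}Y)^2z,\qquad Y=\Psi(a). \tag{3.1}$$

Let $B$ be the multiple of the Killing form with $B(H,H)=-2\sum s_i(H)^2$ on $\mathfrak a$. Then (3.1) gives $B(z,\zeta(a))-B(z,z)=-\frac12B(Y,Y)=\ell(o,a)$. By invariance,
$$\ell(x,a)=B(\zeta(x),\zeta(a))-B(z,z).$$
In particular $\ell$ is smooth. Also $S_x=B(\xi,\zeta(\cdot))+\text{const}$, where $\xi=\sum\zeta(x_i)$.

Since $S_x$ is proper, it has a minimizer, which we move to $o$. Stationarity says that $\xi$ is orthogonal to $[\mathfrak p,z]=\mathfrak p$, so $\xi\in\mathfrak k$. Now (3.1) yields
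$$D_x(a)=\tfrac12B\big(\xi,(\operatorname{ad}Y)^2z\big).$$
This quadratic form in $Y$ is nonnegative and proper, hence positive definite. Under $\pi_x$, the vector $Y$ is thus a centered Gaussian, and $2\beta D_x\sim\chi_m^2$. The case $n=1$ gives the formula for $Z$, and Lemma 2.2 completes the proof. $\square$

**Example 3.2.** Complex hyperbolic space is the unit ball of $\mathbb C^{m/2}$. With holomorphic curvature $-4$, its canonical contrast is
$$\sinh^2d(z,w)=\frac{|1-\langle z,w\rangle|^2}{(1-|z|^2)(1-|w|^2)}-1.$$
On the Siegel upper half-space it is $\frac14\operatorname{tr}\big[(z-w)(\operatorname{Im}w)^{-1}\overline{(z-w)}(\operatorname{Im}z)^{-1}\big]$, which is not radial for matrices of size at least two.

## 4 Classification of exact radial distributions

In this section we assume only the unconditional law of the likelihood ratio statistic.

**Condition 4.1.** $M$ is a Riemannian homogeneous space and $\ell=\phi(d)$, where $\phi$ is continuous and nondecreasing with $\phi(0)=0$. Moreover $Z(\beta_{\min})<\infty$ for some $\beta_{\min}>0$.

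**Theorem 4.2.** *Assume Condition 4.1, and let $M$ be symmetric or Einstein. The following are equivalent.*

1. *$2\beta D\sim\chi^2_m$ for $n=1,2$ and all $\beta\ge\beta_{\min}$.*
2. *The family is defined for all $\beta>0$, and $2\beta D\sim\chi^2_m$ for all $n$ and $\beta$.*
3. *$\phi$ is a positive multiple of $\phi_\kappa$, where either $\kappa=0$ and $M=\mathbb R^m$, or $\kappa>0$ and $M$ is complex hyperbolic space of holomorphic curvature $-4\kappa$.*

The main step works on every homogeneous space. Let $v(r)$ be the volume of a ball of radius $r$ in $M$, and $\omega_m$ the volume of the Euclidean unit ball.

**Proposition 4.3.** *Under Condition 4.1, statement (1) implies that, for some $\kappa\ge0$, $\phi$ is a positive multiple of $\phi_\kappa$ and*
$$v(r)=\omega_m(2\phi_\kappa(r))^{m/2}\qquad\text{for all }r\ge0. \tag{4.1}$$

*Proof.* We proceed in three steps. Put $u=\phi(d(\alpha,\cdot))$.

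**Step 1: one observation.** Here $D=u(x_1)$, so the image of the volume under $u$ is a multiple of $t^{m/2-1}dt$ on $(0,\infty)$. This measure is infinite and has no atoms. Hence $M$ is noncompact, and $\phi$ is unbounded and strictly increasing. After rescaling $\phi$,
$$u_*\mathrm{vol}=\gamma:=\frac{(2\pi)^{m/2}}{\Gamma(m/2)}t^{m/2-1}dt,\qquad v=\omega_m(2\phi)^{m/2},\qquad Z(\beta)=\Big(\frac{2\pi}\beta\Big)^{m/2}.$$
Near zero, $\phi$ is therefore a smooth function of $r^2$. Define $\kappa$ by
$$\phi(r)=\frac{r^2}2+\frac{\kappa r^4}6+O(r^6).$$
The function $v$ is locally Lipschitz, and $v'>0$ almost everywhere because $M$ is noncompact. By the Bishop–Gromov inequality, $v'/v$ is bounded on $[1,\infty)$. So $\phi$ is locally Lipschitz, with $\phi'\le C(1+\phi)$.

**Step 2: two observations.** By the triangle inequality, $R=\tau(d(x_1,x_2))$, where
$$\tau(\rho)=\min_{0\le s\le\rho}\,[\phi(s)+\phi(\rho-s)].$$
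This function is strictly increasing, and equals $2\phi(\rho/2)$ for small $\rho$. Let $\nu$ be the image of $\mathrm{vol}\otimes\mathrm{vol}$ under $(R,D)$. For bounded Borel sets $A$ and all large $\beta$, statement (1) gives
$$\int e^{-\beta R}1_A(D)\,d\nu=Z(\beta)\gamma(A).$$
Since $Z$ is the Laplace transform of $\gamma$, uniqueness of Laplace transforms yields
$$\nu=\gamma\otimes\gamma. \tag{4.2}$$

**Step 3: close pairs.** Let $f=e^{-\beta u}$ with $\beta>0$, so that $\|f\|_2^2=2^{-m/2}Z(\beta)$. By (4.2), and since $2\tau/\phi=1-\kappa\rho^2/4+O(\rho^4)$,
$$\begin{aligned}I(\rho):=\frac1{v(\rho)}\iint_{d(x,y)\le\rho}f(x)f(y)&=\frac{Z(\beta)}{v(\rho)}\int_0^{\tau(\rho)}e^{-\beta t}\,d\gamma(t)\\&=\|f\|_2^2\Big[1-\Big(\frac{m\kappa}8+\frac{m\beta}{4(m+2)}\Big)\rho^2+O(\rho^4)\Big].\end{aligned}$$
On the other hand,
$$2\big(\|f\|_2^2-I(\rho)\big)=\frac1{v(\rho)}\iint_{d(x,y)\le\rho}(f(x)-f(y))^2=\frac{\rho^2}{m+2}\int|\nabla f|^2+o(\rho^2).$$
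The last equality follows from Rademacher's theorem and dominated convergence. Indeed, $\phi'\le C(1+\phi)$ bounds the Lipschitz constant of $f$ on the unit ball around $x$ by $C'e^{-cu(x)}$.

Comparing the two expansions and using the moments of the gamma law, we obtain
$$\int|\nabla u|^2e^{-2\beta u}=\|f\|_2^2\Big(\frac m{2\beta}+\frac{m(m+2)\kappa}{4\beta^2}\Big)=\int(2u+4\kappa u^2)e^{-2\beta u}.$$
Since $|\nabla u|$ is a function of $u$, uniqueness of Laplace transforms gives $\phi'^2=2\phi+4\kappa\phi^2$ almost everywhere. As $\phi$ is unbounded, $\kappa\ge0$. The only strictly increasing solution with $\phi(0)=0$ is $\phi_\kappa$. $\square$

*Proof of Theorem 4.2.* Theorem 3.1 shows that (3) implies (2), and (2) contains (1).

Assume (1), so that (4.1) holds. By Lemmas A.1 and A.2, the universal cover $\widetilde M$ is Euclidean, real hyperbolic or a Damek–Ricci space. The last class includes the other noncompact symmetric spaces of rank one.

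In the curved cases, spheres in $\widetilde M$ have area proportional to $\sinh^{m-1}(cr)\cosh^k(cr)$ for some $c>0$. Here $k=0$ for real hyperbolic space, and otherwise $k$ is the dimension of the center of the underlying Heisenberg-type group (Damek and Ricci, 1992). By (4.1) for small $r$, we have $\kappa>0$, and this entire function is proportional to $\sinh^{m-1}(\sqrt\kappa r)\cosh(\sqrt\kappa r)$. The latter has simple complex zeros, so $k=1$ or $m=2$. In both cases $\widetilde M$ is complex hyperbolic, and (4.1) fixes its holomorphic curvature as $-4\kappa$. In the flat case, $\kappa=0$.

Finally, balls in $M$ and $\widetilde M$ have equal volume at every radius, so the covering is trivial. $\square$

**Remark 4.4.** The second observation is needed. On every noncompact homogeneous space, the profile $\phi=v^{2/m}$ satisfies Wilks' law for $n=1$.

## 5 Classification of exact location families

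We now allow nonradial contrasts, and assume nothing about the form of the law of $D$.

**Theorem 5.1.** *Under Condition 2.1, the following are equivalent.*

1. *For one value of $\beta$ and every $n$, $D$ is independent of the configuration.*
2. *The family is defined for all $\beta>0$, and $2\beta D\sim\chi^2_m$ given the configuration, for all $n$ and $\beta$.*
3. *$(M,\ell)$ is a Hermitian model.*

The idea is that (1) forces every linear combination of log likelihood ratios to be determined by its 2-jet at one point. This resembles Kuiper's (1970) argument for tight immersions, and the use of parity below parallels the theory of symmetric submanifolds (Ferus, 1980).

*Proof.* By Theorem 3.1, we only need to show that (1) implies (3).

The Hessian of $\ell$ along the diagonal is a metric invariant under all geodesic symmetries, so it is parallel. Passing to this metric preserves the connection and the symmetries, rescales the volume, and does not affect (3). We therefore assume $\operatorname{Hess}_o\ell_o=\mathrm{Id}$.

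Let $V$ be the span of the constants and the functions $\ell_y-\ell_{y'}$. By Lemma B.1, its elements are smooth and determined by their 2-jets at $o$. So $V$ is finite dimensional, and it is $G$-invariant. Taking limits of difference quotients, we see that $V$ is stable under the Killing fields $X\in\mathfrak p$, and that it contains
$$X\ell_o\qquad\text{and}\qquad h_X=\frac{d^2}{ds^2}\Big|_{s=0}\ell_{\operatorname{Exp}sX}.$$

**Step 1: the contrast on a flat.** Let $\psi=\ell_o\circ\operatorname{Exp}|_{\mathfrak a}$. Suppose $h\in V$ is odd under the symmetry at $o$, and put $X=\nabla h(o)$. Then $h$ and $X\ell_o$ have the same 2-jet, so they are equal. Along the flat, fields in $\mathfrak a^\perp$ are normal and $\nabla\ell_o$ is tangent. Hence
$$\text{every odd element of }V\text{ restricts on }\mathfrak a\text{ to some }\partial_W\psi,\quad W\in\mathfrak a. \tag{5.1}$$

For $X,Y\in\mathfrak a$ we can thus define $A_{X,Y}\in\operatorname{End}(\mathfrak a)$ by
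$$\partial_X\partial_Y\partial_W\psi=\partial_{A_{X,Y}W}\psi.$$
These operators commute, because they represent constant coefficient differential operators. They are self-adjoint, because $\langle A_{X,Y}W,W'\rangle=D^4\psi(0)(X,Y,W,W')$.

Choose a common orthonormal eigenbasis $e_i$, with coordinates $t_i$. In this basis the symmetric tensor $D^4\psi(0)$ vanishes unless its last two indices agree, and hence unless all four agree. So there are real numbers $\kappa_i$ with
$$\partial_j\partial_k\partial_i\psi=4\kappa_i\,\delta_{ij}\delta_{ik}\,\partial_i\psi.$$
Integrating from the 2-jet of $\psi$ at zero gives
$$\psi=\sum_i\phi_{\kappa_i}(t_i). \tag{5.2}$$
Put $s_i=\sqrt{\kappa_i}\,t_i$.

**Step 2: the roots.** Let $X\in\mathfrak p_\lambda$ be a unit vector. By (2.1) and the symmetry exchanging $o$ and $\operatorname{Exp}H$, the restriction of $h_X$ to $\mathfrak a$ is $g=\coth\lambda\,\partial_\lambda\psi$. Equivalently,
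$$e^{2\lambda}(g-\partial_\lambda\psi)=g+\partial_\lambda\psi.$$
Both sides are nonzero, since $\partial_\lambda\psi\ne0$. As $h_X$ is even, (5.1) applies to the first derivatives of $g$. So $g\pm\partial_\lambda\psi$ are exponential polynomials with exponents in $\{0,\pm2s_i\}$. Comparing exponents shows that every root has one of the forms
$$\pm s_i,\qquad\pm2s_i,\qquad\pm s_i\pm s_j\qquad(\kappa_i,\kappa_j\ne0).$$

Suppose $\lambda=s_i\pm s_j$ is a root, with $i\neq j$. Its reflection preserves $\psi$, and so permutes the nonzero forms $\pm s_k$. It sends $s_i$ to $s_i-\frac{2\kappa_i}{\kappa_i+\kappa_j}\lambda$. Hence $\kappa_i=\kappa_j$, and the reflection exchanges $s_i$ and $\mp s_j$.

Join $i$ and $j$ whenever such a root exists. This divides the indices with $\kappa_i\ne0$ into connected *blocks* $I$. Each block has a single value $\kappa_I$, and the Weyl group is transitive on it up to signs.

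Let $\mathfrak p_I$ be spanned by the $e_i$ and the root spaces belonging to $I$, and put $m_I=\dim\mathfrak p_I$. Roots in different blocks are orthogonal. Therefore $\mathfrak p_I$ is a sum of irreducible de Rham summands and a subspace of the Euclidean summand. In particular, it is $K$-invariant.

**Step 3: the normalizing constant of a block.** Sum $h_X$ over an orthonormal basis of $\mathfrak p_I$. The result is a $K$-invariant element of $V$. By (2.2) and transitivity, it restricts to $m_I+b\sum_{i\in I}\sinh^2s_i$ with $b>0$. Thus $V$ contains a $K$-invariant function $\ell_I$ that restricts to $\sum_{i\in I}\phi_{\kappa_I}(t_i)$. It satisfies $0\le\ell_I\le\ell_o$ and $\Delta\ell_I(o)=m_I$.

If $\kappa_i<0$, then $\psi$ vanishes at a nonzero multiple of $e_i$, so $\operatorname{Exp}|_{\mathfrak a}$ is periodic in $t_i$. With (5.2), this gives $\ell_o\ge\frac12d(o,\cdot)^2-C$. Volume grows at most exponentially, so by truncation we may take $\chi(t)=e^{-\beta t}$ and $h=\ell_I$ in (B.1), for any $\beta>0$. We obtain
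$$\frac1{Z(\beta)}\int\ell_I\,e^{-\beta\ell_o}=\frac{m_I}{2\beta}. \tag{5.3}$$
Letting $\beta\to0$ shows that $\ell_I$ is unbounded. Hence $\kappa_I>0$ for every block.

All roots are now real, so $M$ is nonpositively curved and $\operatorname{Exp}:\mathfrak p\to M$ is a covering. Since $\psi$ vanishes only at zero, this covering is trivial. Consequently $M=\mathbb R^p\times\prod_IM_I$, and $\ell_o$ is the sum of the $\ell_I$ and a positive definite quadratic form on $\mathbb R^p$. Equation (5.3) becomes
$$\int_{M_I}e^{-\beta\ell_I}\propto\beta^{-m_I/2}.$$
By Lemma B.2, each $M_I$ is irreducible Hermitian and $\ell_I$ is a multiple of its canonical contrast. Invariance under transvections gives (3). $\square$

**Remark 5.2.** Invariance under the geodesic symmetries cannot be weakened to invariance under transvections. On $\mathbb R$, the contrast $\ell(x,a)=e^{x-a}-1-(x-a)$ gives $D_x=n\ell(\hat\alpha,\cdot)$, where $\hat\alpha$ is the MLE. So $D$ is independent of the differences $x_i-x_j$. This is the gamma scale family in logarithmic coordinates.

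## 6 Exact inference with an unknown temperature

In a Hermitian model, the normal-theory procedures remain valid without any change in their critical values.

**Corollary 6.1.** *The following hold in every Hermitian model.*

1. *For $n\ge2$, $2\beta R\sim\chi^2_{m(n-1)}$, independently of $D$. The MLE of $\beta$ is $mn/(2R)$, and $(n-1)D/R\sim F_{m,\,m(n-1)}$.*
2. *Take $J\ge2$ independent samples of total size $n>J$, with a common location and temperature. Let $R_w$ be the sum of their values of $R$, and let $R$ refer to the pooled sample. Then*
$$\frac{(R-R_w)/(J-1)}{R_w/(n-J)}\sim F_{m(J-1),\,m(n-J)}.$$
3. *If $\operatorname{Hess}_o\ell_o=\mathrm{Id}$, as for $\ell=\phi_\kappa(d)$, then $\mathbb E\,d^2(\hat\alpha,\alpha)\le m/(n\beta)$ for every $n$.*

*Proof.* (1) Theorem 3.1 with $n=1$ gives $2\beta S_x(\alpha)\sim\chi^2_{mn}$. We have $S_x(\alpha)=R+D$, and $R$ is a function of the configuration, so the two terms are independent. Dividing Laplace transforms gives the law of $R$. The formula for the MLE follows from $Z\propto\beta^{-m/2}$.

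(2) Let $D_j$ refer to the $j$th sample and $D$ to the pooled one. Then $\sum D_j=(R-R_w)+D$. The left side is independent of $R_w$, while $D$ is independent of $(R_w,R)$. Thus, for $s,t\ge0$,
$$\mathbb E\,e^{-sR_w-t(R-R_w)}=\mathbb E\,e^{-sR_w}\cdot(1+t/\beta)^{-m(J-1)/2}.$$
So $2\beta(R-R_w)\sim\chi^2_{m(J-1)}$, independently of $2\beta R_w\sim\chi^2_{m(n-J)}$.

(3) By (2.1) and (2.2), $\operatorname{Hess}S_x\ge n\,\mathrm{Id}$. Hence $n\,d^2(\hat\alpha,\alpha)\le2D$, and we take expectations. $\square$

## 7 Conclusion

Among symmetric spaces, the exact likelihood theory of the Gaussian location model extends to the Hermitian spaces of noncompact type and their products with Euclidean space, and to no others. Among radial distributions, the only curved case is complex hyperbolic space. Three questions remain open.

- Theorem 4.2 may hold on all homogeneous spaces. By Proposition 4.3, a further example would have the ball volumes of a Euclidean or complex hyperbolic space, and would be neither symmetric nor Einstein.
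- We do not know whether the unconditional chi-square law suffices in Theorem 5.1.
- For families invariant only under transvections, the list must also include the gamma and Wishart models. We do not know whether anything else appears.

# Appendix

## A Technical lemmas for Section 4

### A.1 Symmetric spaces

**Lemma A.1.** *A symmetric space satisfying (4.1) with $\kappa\geq0$ is Euclidean, or is of noncompact type and rank one.*

*Proof.* Write $M=M_-\times M_+$, where $M_-$ is of noncompact type and rank $l\ge0$, and $M_+$ has nonnegative curvature (Wolf, 2011, §8.3). If $\kappa=0$, volume growth is polynomial, so $l=0$. Equality in Bishop's inequality then gives $M=\mathbb R^m$.

Let $\kappa>0$. Volume growth is exponential, so $l\ge1$. The function $N_M(s)=\int e^{-sd(o,\cdot)^2}$ is multiplicative over products. Let $\varrho=\frac12\sum_{\lambda>0}m_\lambda\lambda$ for $M_-$. Completing the square in (4.1) and (2.3) gives, as $s\to0$,
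$$N_M(s)=C_1s^{-1/2}e^{m^2\kappa/(4s)}\big(1+O(e^{-c/s})\big),\qquad N_{M_-}(s)=C_2s^{-l/2}e^{|\varrho|^2/s}\big(1+O(e^{-c/s})\big).$$
For the second error term we use that the resulting Gaussian is centered at $\varrho/s$, and that $\varrho$ lies in the open Weyl chamber.

The function $N_{M_+}$ is positive and nonincreasing, and grows at most polynomially in $1/s$. So the exponential factors above agree, and
$$N_{M_+}(s)=C_3s^{(l-1)/2}\big(1+O(e^{-c/s})\big).$$
Monotonicity forces $l=1$. Then $M_+$ has finite volume and $\int_{M_+}(1-e^{-sd^2})=o(s)$. By Fatou's lemma, $M_+$ is a point. $\square$

### A.2 Homogeneous Einstein manifolds

**Lemma A.2.** *Assume Condition 4.1 and statement (1) of Theorem 4.2. If $M$ is Einstein, then $\widetilde M$ is Euclidean, real hyperbolic or a Damek–Ricci space.*

*Proof.* We keep the notation of Proposition 4.3 and put $r=d(\alpha,\cdot)$. Homogeneous metrics are analytic, so near $\alpha$ we can define an analytic function $w$ by
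$$\Delta u=m+2(m+2)\kappa u+w.$$
By (4.1) and the divergence theorem, $w$ has mean zero on every small sphere around $\alpha$. The Einstein condition makes the quadratic Taylor term of $\Delta u$ radial, so $w=O(r^3)$. We show that $w=0$.

Call a function of $\beta$ *regular* if it equals $Z(\beta)P(\beta)+O(e^{-c\beta})$ as $\beta\to\infty$, for a polynomial $P$ and some $c>0$. Let $\chi(t)=e^{-\beta t}\eta(t)$, where $\eta$ is a smooth cutoff with small support that equals one near zero. By (4.2),
$$\frac1{v(\rho)}\iint_{d(x,y)\le\rho}\chi(u(x)+u(y))=\frac1{v(\rho)}\int_0^{\tau(\rho)}\!\!\int\chi(s+t)\,d\gamma(t)\,d\gamma(s).$$
The $j$th derivative of the inner integral at $s=0$ is $(-\beta)^jZ(\beta)+O(e^{-c\beta})$. So every Taylor coefficient of the right side in $\rho$ is regular.

On an Einstein manifold, the coefficient of $\rho^4$ in the mean over a ball of radius $\rho$ is an operator $c_1\Delta^2+c_2\Delta$, with constants $c_1>0$ and $c_2$ (Gray and Willmore, 1982). Apply this in $y$, and integrate by parts on a small fixed ball $U$ around $\alpha$. The cutoff and boundary terms are exponentially small, so
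$$c_1\int_U(\Delta f)^2-c_2\int_U|\nabla f|^2$$
is regular. The second integral is regular by the proof of Proposition 4.3. Moreover,
$$\Delta f=\big[\beta^2(2u+4\kappa u^2)-\beta m-2(m+2)\kappa\beta u\big]f-\beta wf.$$
The bracket is a polynomial in $\beta$ and $\beta u$, so the square of the first term has a regular integral. The cross term integrates to zero. Hence $\beta^2\int_Uw^2f^2$ is regular.

This quantity is $O(Z(\beta)/\beta)$, because $w=O(r^3)$. Its polynomial must therefore vanish, and it is exponentially small. By Laplace's method, $w$ vanishes to infinite order at $\alpha$, so $w=0$.

Thus $\Delta r$ is a function of $r$ near $\alpha$, and by homogeneity $M$ is harmonic. Heber (2006) proved that a simply connected homogeneous harmonic manifold is flat, symmetric of rank one, or a Damek–Ricci space. Since $M$ is noncompact, the lemma follows. $\square$

## B Technical lemmas for Section 5

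### B.1 Mean values and jets

**Lemma B.1.** *Assume Condition 2.1, statement (1) of Theorem 5.1, and $\operatorname{Hess}_o\ell_o=\mathrm{Id}$. Then $\ell$ is smooth, and*
$$\int\chi'(\ell_o)\,(h-h(o))=-\tfrac12\Delta h(o)\int\chi(\ell_o) \tag{B.1}$$
*for all $h\in V$ and $\chi\in C_c^\infty(\mathbb R)$. An element of $V$ whose 2-jet vanishes at $o$ is zero.*

*Proof.* By Lemma 2.2, for each $n$ the measures $(D_x)_*\mathrm{vol}$ are mutually proportional for almost all $x\in M^n$. By properness, $\int\chi(D_x)$ is continuous in $x$ for $\chi\in C_c(\mathbb R)$. So proportionality holds for all $x$, including $(o,\dots,o)$. Dividing $D_x$ by $n$, we obtain
$$\int\chi(F-\min F)=c(F)\int\chi(\ell_o),\qquad\chi\in C_c(\mathbb R), \tag{B.2}$$
for every rational convex combination $F$ of functions $\ell_y$. By continuity, (B.2) holds for real weights too.

**Smoothness.** Take $F=\ell_o+\epsilon h$ with $h=\ell_y-\ell_o$. As $\epsilon\downarrow0$, its minimizers tend to $o$, so $\min F=\epsilon h(o)+o(\epsilon)$. Differentiating (B.2) gives
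$$\int\chi'(\ell_o)(h-h(o))=\dot c(h)\int\chi(\ell_o), \tag{B.3}$$
where $\dot c(h)$ does not depend on $\chi$.

We can choose a smooth $\chi$, supported arbitrarily close to zero, with $\int\chi(\ell_o)=0$ and $\int\chi'(\ell_o)=1$. Indeed, these two functionals scale at different rates when the support is shrunk, so they are not proportional. For this $\chi$, (B.3) and invariance give
$$\ell_y(x)=\int\chi'(\ell(x,a))\,\ell_y(a)\,da-C\qquad(x\in M),$$
with a constant $C$. The kernel is smooth, so $\ell_y$ is smooth. By invariance, so is $\ell$.

**The mean value identity.** Fix $y_1,\dots,y_N$ and put $F_w=\ell_o+\sum w_i(\ell_{y_i}-\ell_o)$. For small $w\in\mathbb R^N$, this function has a unique critical point near $o$. Its value $e(w)$ and its Hessian $H(w)$ there depend smoothly on $w$.

For small $w\ge0$, this point is the unique global minimizer. Shrinking the support of $\chi$ in (B.2) then gives
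$$c(F_w)=\det H(w)^{-1/2}.$$
The function $\det\operatorname{Hess}\ell_o$ is even under the symmetry at $o$, so it is stationary there. Hence $\dot c(h)=-\frac12\Delta h(o)$, and (B.1) follows from (B.3) by linearity.

**Jets.** Suppose $h=b_0+\sum b_i(\ell_{y_i}-\ell_o)$ has zero 2-jet at $o$. Fix $T>0$ and a smooth $\chi$ that vanishes on $[T,\infty)$ and has $\chi''>0$ on $(-\infty,T)$. The function
$$\Phi(w)=\int_{\{\ell_o\le2T\}}\chi(F_w-e(w))-\det H(w)^{-1/2}\int\chi(\ell_o)$$
is smooth near zero. For small $w\ge0$ we have $F_w\ge(1-\sum w_i)\ell_o$. The restriction of the domain is then immaterial, and (B.2) gives $\Phi(w)=0$. So all derivatives of $\Phi$ vanish at zero.

Along the line $w=\epsilon(b_1,\dots,b_N)$, the critical point is $o$, $H(w)=\mathrm{Id}$, and $F_w-e(w)=\ell_o+\epsilon h$. The second derivative in $\epsilon$ gives $\int\chi''(\ell_o)h^2=0$. Thus $h=0$ on $\{\ell_o<T\}$, and $T$ is arbitrary. $\square$

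### B.2 Root multiplicities

**Lemma B.2.** *Let $I$ be a block in the proof of Theorem 5.1, with $\kappa_I>0$. If $Z_I(\beta):=\int_{M_I}e^{-\beta\ell_I}$ is proportional to $\beta^{-m_I/2}$, then $M_I$ is irreducible Hermitian, with longest roots $\pm2s_i$, $i\in I$.*

*Proof.* Write $I=\{1,\dots,l\}$. After changing signs along a spanning tree of the block, $s_i-s_j$ is a root for every edge of the tree. The Weyl group then contains all permutations of the $s_i$. So the forms $s_i-s_j$, $s_i+s_j$, $s_i$ and $2s_i$ have multiplicities $\mu_-,\mu_+,\mu_1,\mu_2\ge0$ that do not depend on the indices. For $l=1$, put $\mu_\pm=0$.

Substitute $y_i=\sinh s_i$ in (2.3). The volume density becomes a multiple of $P(y)L(y)$, where
$$P=\prod_{i<j}|y_i-y_j|^{\mu_-}|y_i+y_j|^{\mu_+}\prod_i|y_i|^{\mu_1+\mu_2},$$
$$L=\prod_i(\cosh s_i)^{\mu_2-1}\prod_{i<j}\left(\frac{\cosh\frac{s_i-s_j}2}{\cosh\frac{s_i+s_j}2}\right)^{\mu_--\mu_+}.$$
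Here $P$ is homogeneous of degree $m_I-l$, while $L$ is smooth, even and of polynomial growth, with $L(0)=1$.

Let $y$ have density proportional to $P(y)e^{-|y|^2/2}$, so that $\mathbb E|y|^2=m_I$. Since $\ell_I=|y|^2/(2\kappa_I)$, the hypothesis says that
$$\mathbb E\,L(\epsilon y)=1\qquad\text{for all }\epsilon>0. \tag{B.4}$$

If $\mu_-=\mu_+$, then $L=\prod(1+y_i^2)^{(\mu_2-1)/2}$, and (B.4) forces $\mu_2=1$. The roots then form an irreducible system of rank $l$ as in Section 2.2, which is the claim.

It remains to exclude $\mu_-\ne\mu_+$. In that case $\mu_1=\mu_2=0$, since the reflection in $s_j$ would exchange $s_i-s_j$ and $s_i+s_j$. The coefficient of $\epsilon^2$ in (B.4) gives
$$m_I+(\mu_--\mu_+)\,\mathbb E\sum_{i<j}y_iy_j=0. \tag{B.5}$$

**Case 1: $l\ge3$.** The reflection in $s_2+s_3$ would send $s_1-s_2$ to $s_1+s_3$, so $\mu_+=0$. Then $P$ is invariant under translation along $(1,\dots,1)$, and $\mathbb E(\sum y_i)^2=l$. Hence $\mathbb E\sum_{i<j}y_iy_j=(l-m_I)/2$. With $m_I=l+\mu_-l(l-1)/2$, equation (B.5) reads
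$$(l-1)\,\mu_-(\mu_--2)=4.$$
This is impossible, because $\mu_-(\mu_--2)$ is nonpositive, equal to $3$, or at least $8$.

**Case 2: $l=2$.** Changing the sign of $s_2$ if necessary, assume $\mu_->\mu_+$. Since $(y_1\pm y_2)^2/2\sim\chi^2_{\mu_\pm+1}$, we have $\mathbb Ey_1y_2=(\mu_+-\mu_-)/2$. So (B.5) gives
$$2m_I=(\mu_--\mu_+)^2,\qquad\text{where }m_I=\mu_-+\mu_++2.$$
With $\sigma_\pm=s_1\pm s_2$, we have $|y|^2=\cosh\sigma_-\cosh\sigma_+-1$. Integrate (2.3) first in $\sigma_-$, using the variable $\cosh\sigma_-$. Dominated convergence gives, as $\beta\to0$,
$$\beta^{\mu_-}Z_I(\beta)\longrightarrow C\int_0^\infty\frac{\sinh^{\mu_+}\sigma}{\cosh^{\mu_-}\sigma}\,d\sigma\in(0,\infty).$$
Therefore $\mu_-=m_I/2$, that is, $\mu_--\mu_+=2$. This gives $m_I=2$, whereas $m_I=\mu_-+\mu_++2\ge4$.

Both cases are impossible, and the lemma follows. $\square$
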